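# Exact Robustness Thresholds for Small Counterfactual Witnesses: Local GNNs on Bounded-Degree Graphs with Few Node Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-robust counterfactual witness ($k$-RCW), introduced by Qiu, Wang, Khan and Wu, is a subgraph that stays a factual and counterfactual explanation of a GNN prediction after any $k$ edge insertions and deletions outside it. We determine how large $k$ can be if the witness must be small. Consider undirected $n$-node graphs with bounded degree and boundedly many distinct feature vectors. For every GNN with a receptive field of bounded radius, all but $\varepsilon n$ of the nodes of degree $d\le k/2$ either have no $k$-RCW or need one with $\Omega(\varepsilon n)$ edges. The threshold $2d$ is exact: at $k=2d-1$, a suitable four-layer network has constant-size witnesses for a constant fraction of the nodes of arbitrarily large graphs. For message passing, the exact threshold is $d$ with one or two rounds, $\lceil 3d/2\rceil$ with three, and $2d$ with four or more. With at least three rounds, it is $\lceil 4d/3\rceil$ for nodes on no short cycle. The bound at $2d$ extends to real-valued features under an independence assumption, and to APPNPs with bounded logits under a margin assumption.

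## I. Introduction

A subgraph explains the label that a graph neural network (GNN) gives to a node *factually* if it produces that label by itself. It does so *counterfactually* if removing it changes the label. Qiu et al. [1] ask for both properties to survive any $k$ flips of node pairs outside the subgraph, and call such a subgraph a $k$-RCW. Their generator returns the whole graph when it finds nothing better, and they leave minimum witnesses to future work.

One might expect a witness to fit inside the receptive field of its test node. The next example shows why it need not.

**Example 1 [Explaining one atom].** View a molecular database as one graph of maximum degree four. Let $W$ be an $8$-RCW for an atom $v$. Suppose that another molecule contains an atom $z$ with an identical receptive field, and that $W$ has no bond in that molecule.

In the original graph, delete the bonds of $v$ that are outside $W$. Robustness requires the label to stay. Now start instead from the graph with $W$ removed. Detach $v$ and $z$, and give $v$ those bonds of $z$ that correspond to its own bonds in $W$. This takes at most eight flips, so robustness requires a different label. Yet the GNN sees the same input in both cases. Hence $W$ must contain a bond of *every* other molecule with such an atom $z$. □

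*How large can $k$ be before witnesses must spread over the graph? And how does the answer depend on the GNN?*

**Contributions.** We answer both questions for undirected graphs with bounded degree and boundedly many feature vectors. Table I lists the thresholds. The model classes are defined in Section II.

**Table I: Robustness thresholds for a test node of degree $d$**

| Models | Condition on the test node | Threshold $\kappa(d)$ |
|---|---|---|
| 1-round or 2-round | none | $d$ |
| 3-round | none | $\lceil 3d/2\rceil$ |
| $L$-round or $L$-local, $L\ge4$ | none | $2d$ |
| $L$-round or $L$-local, $L\ge3$ | on no cycle of length $\le 2L+1$ | $\lceil 4d/3\rceil$ |

(1) For every model in a row, only $O(s)$ of the nodes covered by that row with $k\ge\kappa(\deg v)$ have a $k$-RCW with at most $s$ edges, however large the graph is (Theorems 1 and 2). For all but $\varepsilon n$ of these nodes, a witness must therefore have $\Omega(\varepsilon n)$ edges. No generator, whatever its running time, can then improve on returning the whole graph by more than a factor $O(1/\varepsilon)$.

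(2) Each threshold is exact for every $d\ge1$. At $k=\kappa(d)-1$, some model in the row has witnesses with $O(d^2)$ edges for $\Omega(n/d^2)$ nodes of degree $d$ in arbitrarily large graphs (Theorem 3). Thus one more flip can raise the size of minimum witnesses from constant to linear, or rule them out.

(3) On bounded-degree graphs, the bound at $2d$ also holds in two settings where no feature vector need repeat. It holds in expectation for a fixed local model when features are drawn independently from boundedly many distributions (Theorem 4). It holds for APPNPs with bounded logits when witnesses must have a fixed positive margin (Theorem 5).

Our lower bounds use both insertions and deletions, as the definition in [1] permits. They do not cover deletion-only disturbances, and the experiments in [1] mainly use deletions.

**Related Work.** Three lines of work are relevant.

*Explanations for GNNs.* RCWs combine the factual and counterfactual requirements of [2] with robustness, which was also sought in [3]. The lower bounds in [1] concern computation, as do those of Sandrock et al. [4] for sufficient reasons and counterfactuals. The closest size bound that we know is due to Azzolin et al. [5]. They show that a strictly faithful explanation for an injective GNN must contain the receptive field, which has constant size on bounded-degree graphs. Our bounds concern a different notion, need no injectivity, and grow with the whole graph. We know of no earlier size threshold for RCWs.

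*Robustness of GNNs.* The verifier in [1] builds on the certificates of Bojchevski and Günnemann [6]. Attack budgets tied to the degree appear in [7]. Gosch et al. [8] observe that such budgets can reconnect a node completely and change its true class. Our first attack uses the same kind of rewiring to restore a predicted label.

*Locality arguments.* Switching edges between identical neighborhoods is a classical device in finite model theory [9] and distributed verification [10]. The link between message passing and color refinement is from [11], [12]. We use both. What we add is the optimal way to divide the flips between two graphs, together with constructions that prove it optimal.

## II. Preliminaries

### A. Graphs and Models

**Graphs.** A graph $G=(V,E)$ is simple and undirected, and each node $x$ has a feature vector $f(x)$. Neighborhoods $N(x)$, degrees and distances refer to $G$ unless stated otherwise. The *$L$-ball* of $x$ is the subgraph induced by the nodes within distance $L$ of $x$, rooted at $x$. Isomorphisms of balls preserve roots and features.

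For a set $D$ of node pairs, $G\oplus D$ is $G$ with those pairs flipped. For $T\subseteq N(x)$, the graph $G[x,T]$ is $G$ without the edges from $x$ to $N(x)\setminus T$.

**Models.** A model is a deterministic function $M(v,G)$ with values in a set of $c$ labels. It is *$L$-local* if its value depends only on the isomorphism class of the $L$-ball of $v$. Define colors, using multisets, by
$$\chi_0(x)=f(x),\qquad \chi_{t+1}(x)=\big(f(x),\ \{\!\{\chi_t(y):y\in N(x)\}\!\}\big).$$
By induction, $\chi_{t+1}(x)$ determines $\chi_t(x)$. A model is *$L$-round* if its value depends only on $\chi_L(v)$. Such a model is $L$-local, and both classes grow with $L$.

A graph attention network or graph isomorphism network (GIN) with $L$ layers is $L$-round. A graph convolutional network (GCN) with $L$ layers is $(L+1)$-round, because its normalization reads degrees.

An APPNP [13], in the form used in [1], is not local. For a parameter $\alpha\in(0,1)$, it returns the label with the largest entry in
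$$Z(v)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E\,\theta(X_t).\tag{1}$$
Here $\theta(x)\in\mathbb R^c$ is a vector of logits computed from $f(x)$, and $X_t$ is the random walk from $v$ after a loop is added at every node.

### B. Witnesses

We identify a witness with its edge set $W\subseteq E$ and write $R=(V,E\setminus W)$. A *$k$-disturbance* is a set of at most $k$ node pairs that is disjoint from $W$. Let $l=M(v,G)$. Following [1], $W$ is a *$k$-RCW* for $v$ if

- **(W1)** $M(v,(V,W))=l$;
- **(W2)** $M(v,G\oplus D^+)=l$ for every $k$-disturbance $D^+$;
- **(W3)** $M(v,R\oplus D^-)\ne l$ for every $k$-disturbance $D^-$.

Some trivial subgraphs count as witnesses by convention in [1]. We count only sets that satisfy these conditions.

For $s\ge1$, a node is *$(k,s)$-explainable* if it has a $k$-RCW with at most $s$ edges. A witness for a test set is a witness for each member, so our lower bounds also apply to test sets.

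Given $v$ and $W$, we write
$$d=\deg v,\qquad P=\{u:vu\in W\},\qquad Q=N(v)\setminus P.$$
A ball of $G$ is *clean* if it contains neither $v$ nor an endpoint of an edge in $W$.

**Example 2.** Condition (W3) needs its own check. Take a two-class APPNP on a graph with at least three nodes. Let $v$ be a leaf, and let $W$ consist of its edge. Let the logit of $l$ minus the other logit be $-\eta$ at $v$ and $1$ elsewhere, where $\eta=\alpha(1-\alpha)/2$.

If $v$ has a neighbor, the other nodes have total weight at least $\eta$ in (1). So $v$ gets label $l$ exactly when it has a neighbor. Hence $W$ is a $0$-RCW and satisfies (W2) for every $k$. But one insertion at $v$ violates (W3). In particular, the "if" direction of [1, Lemma 4], which infers (W3) from these facts, fails when insertions are allowed. □

## III. Limits of Robust Witnesses

### A. The General Case

We begin with a bound for all local models.

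**Theorem 1.** *Let $M$ be $L$-local, with $L\ge2$ and $c$ labels. Let $G$ have $q$ distinct feature vectors and at most $\beta$ nodes in each $L$-ball. Then at most $qc\beta(2s+1)$ nodes $v$ with $2\deg v\le k$ are $(k,s)$-explainable.*

The proof moves the test node into the position of another node.

**Lemma 1.** *Let $L\ge2$, let $z$ have a clean $L$-ball, and let $T\subseteq N(z)$. There is a set $D^-$ of $|Q|+\deg z+|T|$ pairs, disjoint from $W$, such that the $L$-ball of $v$ in $R\oplus D^-$ is the $L$-ball of $z$ in $G[z,T]$ with its root replaced by $v$.*

**Proof.** Let $D^-$ delete the edges from $v$ to $Q$, delete all edges at $z$, and insert $vt$ for each $t\in T$. The ball is clean and $L\ge2$, so none of these pairs is in $W$ and no $vt$ is an edge of $G$.

Exchange the names $v$ and $z$ in $R\oplus D^-$. The result is $R[z,T]$ with all edges at $v$ deleted. This graph and $G[z,T]$ are subgraphs of $G$ that agree on the clean ball. So $z$ has the same $L$-ball in both. □

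**Proof of Theorem 1.** For each node $x$, choose a smallest set $T_x\subseteq N(x)$ with $M(x,G[x,T_x])=M(x,G)$. Split the nodes to be counted into at most $qc$ groups, by feature vector and by label in $G$.

In a group with label $l$, choose $v$ to maximize $\deg v+|T_v|$. Let $W$ be a $k$-RCW for $v$ with at most $s$ edges. Deleting the edges from $v$ to $Q$ is a $k$-disturbance. So (W2) gives $M(v,G[v,P])=l$, and therefore $|P|\ge|T_v|$.

Suppose that a node $z$ of the group has a clean $L$-ball. Apply Lemma 1 with $T=T_z$. The number of flips is
$$|Q|+\deg z+|T_z|\le(d-|T_v|)+(d+|T_v|)=2d\le k.$$
Since $f(z)=f(v)$, locality gives $M(v,R\oplus D^-)=l$. This contradicts (W3).

Every node of the group is therefore within distance $L$ of $v$ or of one of at most $2s$ endpoints. So the group has at most $\beta(2s+1)$ nodes. □

**Remarks.** (1) *The factors $\beta$ and $q$ are needed.* Give the center of a star a unique feature, and let the model test adjacency to that feature. Every leaf then has a one-edge $k$-RCW for all $k$. Likewise, take a path with a perfect matching, give each matched pair its own feature, and let the model test for a neighbor with an equal feature. Every node then has a one-edge $k$-RCW.

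(2) *Local budgets.* The $(k,b)$-disturbances of [1] allow at most $b$ flips at each node. If we count only nodes of one degree $d\ge2$, then $|T_z|\le|T_v|\le|P|$ in the proof, and no node takes part in more than $d$ flips. So the bound holds for these nodes whenever $b\ge d$. For $b<d$ it fails at every $k$: under the model that tests whether the degree is at least $d$, the edges at $v$ form a witness.

(3) *Insertions are needed.* With deletions alone, edges outside the $L$-ball never affect the label and can be dropped from any witness.

### B. Three Restricted Cases

The attack above spends most of its flips in $R$. Conditions (W2) and (W3) each allow $k$ flips, so we can do better by disturbing $G$ to imitate an unfinished repair of $R$.

**Theorem 2.** *For all $\Delta,q,L$ there is a constant $C$ with the following property. Let $G$ have maximum degree at most $\Delta$ and at most $q$ feature vectors. In each case below, at most $Cs$ of the nodes $v$ described are $(k,s)$-explainable.*

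*(a) $M$ is $2$-round, and $k\ge\deg v$.*

*(b) $M$ is $3$-round, and $k\ge\lceil\frac32\deg v\rceil$.*

*(c) $M$ is $L$-local, $v$ is on no cycle of length at most $2L+1$, and $k\ge\lceil\frac43\deg v\rceil$.*

Let $\rho=\max(L,3)$. Given $v$ and $W$, a set of *twins* consists of nodes whose $\rho$-balls are clean and isomorphic to that of $v$. They must be at distance more than $2\rho+1$ from $v$ and from each other.

**Lemma 2.** *For a suitable $C=C(\Delta,q,L)$, every set of more than $Cs$ nodes, each given with a witness of at most $s$ edges, contains a node with $\Delta+2$ twins.*

**Proof.** Let $\tau$ bound the number of isomorphism classes of $\rho$-balls, and let $\beta'$ bound the number of nodes in a $(2\rho+1)$-ball. Put $C=\tau\beta'(\Delta+4)$. More than $\beta'(2s+\Delta+2)$ of the given nodes have isomorphic $\rho$-balls.

Take one of them as $v$, and choose twins among them greedily. Each choice must avoid the $(2\rho+1)$-balls around $v$, around at most $2s$ endpoints, and around at most $\Delta+1$ earlier twins. A choice always remains. □

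**Proof of Theorem 2.** Suppose that the bound fails, and take $v$, $W$ and twins from Lemma 2. We find $k$-disturbances such that the model cannot distinguish $v$ in
$$H^+=G\oplus D^+\quad\text{from } v\text{ in}\quad H^-=R\oplus D^-.$$
Then (W2) and (W3) cannot both hold.

In all three cases, both disturbances delete the edges from $v$ to $Q$. We list only their other flips. In (a) and (b), $z$ and $y$ are twins, and $x\mapsto x^*$ is an isomorphism from the $\rho$-ball of $v$ to that of $z$.

*(a) Two rounds.* For each $u\in P$, let $D^+$ insert $zu$ and let $D^-$ insert $vu^*$. Each disturbance has $d$ pairs.

The neighbors of $v$ are $P$ in $H^+$ and $P^*$ in $H^-$. In $H^+$, the neighbors of $u\in P$ are $v$, $z$ and $N(u)\setminus\{v\}$. In $H^-$, those of $u^*$ are $v$, $z$ and $(N(u)\setminus\{v\})^*$. Hence $\chi_2(v)$ is the same in both graphs.

*(b) Three rounds.* Choose $S\subseteq N(v)$ with $|S|=\lfloor d/2\rfloor$, so that either $S\subseteq Q$ or $S\supsetneq Q$.

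- $D^-$ inserts $vu^*$ for $u\in P$ and deletes $zu^*$ for $u\in N(v)\setminus S$.
- $D^+$ inserts $yu$ for $u\in S\cap Q$. If $S\supsetneq Q$, it also deletes $zu^*$ for $u\in P$ and inserts $zu$ for $u\in S\cap P$.

Then $|D^-|=2d-|S|=\lceil3d/2\rceil$ and $|D^+|\le d+|S|\le 3d/2$.

Let $x\ne v$ be within distance two of $v$ in $G$. Its neighbors in $H^+$ are $N(x)\setminus\{v\}$, together with $v$ if $x\in P$, and one of $y,z$ if $x\in S$. The neighbors of $x^*$ in $H^-$ are $(N(x)\setminus\{v\})^*$, together with $v$ if $x\in P$, and $z$ if $x\in S$. Since $f(y)=f(z)$, the color $\chi_1$ of $x$ in $H^+$ equals that of $x^*$ in $H^-$.

The color $\chi_1(v)$ is also the same in both graphs. If $S\cap P\ne\emptyset$, so is $\chi_1(z)$. Indeed, the neighbors of $z$ are then $Q^*\cup(S\cap P)$ in $H^+$ and $Q^*\cup(S\cap P)^*$ in $H^-$.

These facts cover every neighbor of a node $u\in P$. So the color $\chi_2$ of $u$ in $H^+$ equals that of $u^*$ in $H^-$. Hence $\chi_3(v)$ is the same in both graphs.

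*(c) No short cycle.* Removing $v$ from its $L$-ball leaves $d$ components $B_u$, one for each $u\in N(v)$. Otherwise two shortest paths from $v$ with different first edges would meet, or be joined by an edge, inside the ball. This would give a cycle through $v$ of length at most $2L+1$.

Give each $u\in P$ its own twin $z_u$, and let $u^*$ be the copy of $u$ next to $z_u$. Choose $A\subseteq P$ with $|A|=\min(|P|,\lceil d/3\rceil)$.

- $D^-$ inserts $vu^*$ for $u\in P$ and deletes $z_uu^*$ for $u\in A$.
- $D^+$ deletes $z_uu^*$ and inserts $z_uu$ for $u\in P\setminus A$.

Then $|D^-|=d+|A|\le\lceil4d/3\rceil$. If $A=P$, then $|D^+|\le d$. Otherwise $|D^+|\le2(d-\lceil d/3\rceil)\le4d/3$.

Call $v$ and the chosen twins *roots*, and let $U$ be the set of nodes in their $L$-balls in $G$. Every inserted edge joins a root to a neighbor of a root. So the distance in $G$ to the nearest root changes by at most one along every edge of $H^+$ and $H^-$. In both graphs, the $L$-ball of $v$ therefore lies in the component of $v$ in the subgraph induced by $U$.

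These two components have the same description. The node $v$ is joined to one copy of $B_u$ for each $u\in P$. For $u\in P\setminus A$, the copy of $u$ is also joined to $z_u$, which carries copies of the other $d-1$ branches. Hence the two $L$-balls are isomorphic. □

## IV. Constructing Robust Witnesses

We now show that no threshold in Table I can be lowered.

**Theorem 3.** *Let $d\ge1$, and let $(L,k)$ be one of*
$$(1,\ d-1),\qquad(3,\ \lceil4d/3\rceil-1),\qquad(3,\ \lceil3d/2\rceil-1),\qquad(4,\ 2d-1).$$
*There are a two-class GIN with $L$ layers and arbitrarily large connected $n$-node graphs in which at least $n/(4d^2+2)$ nodes of degree $d$ are $(k,5d^2)$-explainable. The graphs have maximum degree at most $5d$ and at most $d+3$ feature vectors. In the first two cases they are trees.*

### A. From Blocks to Models

**Blocks.** A *block* is a connected graph with one *center* of feature $0$, one *$i$-port* of feature $i$ for each $i\in\{1,\dots,d\}$, and possibly some *pendants*, which share one further feature. The neighbors of the center are exactly the $d$ ports.

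Let $G$ consist of $m$ disjoint copies of a block. One copy is the *home block*, with center $v$ and ports $u_1,\dots,u_d$. Let $W$ consist of all edges of the home block except at most $k$ edges at $v$. Call $W$ *separating* if, for every $m$ and all $k$-disturbances $D^+$ and $D^-$, the color $\chi_L(v)$ differs between $H^+=G\oplus D^+$ and $H^-=R\oplus D^-$.

**Lemma 3.** *Let $W$ be separating. Connect the blocks by a path of $m$ new nodes with a new feature, joining its $j$th node to one port of the $j$th block. There is an $L$-layer GIN, independent of $m$, under which every center has its copy of $W$ as a $k$-RCW.*

**Proof.** First omit the path. Let $\mathcal A$ be the set of colors $\chi_L(v)$ that occur in some $H^+$, for some $m$. Let the model output $l$ exactly when the color of its input node is in $\mathcal A$.

Then (W2) holds by definition. Condition (W1) holds because $v$ has the same component in $(V,W)$ and in $G[v,P]$. Adding untouched blocks changes no color, so separation also applies between different values of $m$. This gives (W3). By symmetry, the same model works for every center.

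Now add the path, and let the model compute colors as if its nodes were absent. Flips involving these nodes then have no effect, so the three conditions persist. All graphs involved have degree bounded independently of $m$, so only finitely many colors occur.

Encode features and colors by one-hot states $h(x)$, and give the path nodes the zero state in every layer. The GIN aggregate $\frac32h(x)+\sum_{y\sim x}h(y)$ determines both $h(x)$ and the number of neighbors of each color. It therefore determines the next state, and in the last layer the label. As in [11], a ReLU network can realize this map on its finite domain. □

**Counting flips.** To prove separation, we assume that $\chi_L(v)$ is the same in $H^+$ and $H^-$ and derive a contradiction. By the definition of colors, each walk $v=x_0,\dots,x_t$ with $t\le L$ in one graph then has a *match* in the other. This is a walk $v=y_0,\dots,y_t$ in which each $y_a$ has the same color $\chi_{L-a}$ as $x_a$.

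In each construction, $H^-$ will contain no edge of the home block. Thus $H^-=R_0\oplus F$, where $R_0$ is $G$ without the edges of the home block, and $F$ consists of the pairs in $D^-$ that are not such edges.

An *$\{i,j\}$-pair* has ends with features $i$ and $j$, and an *$i$-neighbor* is a neighbor with feature $i$. Let $g_i$ and $r_i$ be the numbers of $\{0,i\}$-pairs in $D^+$ and in $F$. In $G$, the $\{0,i\}$-edges form a perfect matching between centers and $i$-ports.

**Lemma 4.** *In this setting, let $L\ge3$ and $1\le i\le d$, and suppose that $v$ has an $i$-neighbor in $H^+$. Then $r_i\ge1$, and the following hold.*

*(a) If $r_i=1$, then that pair is an insertion at $v$, and $g_i\ge2$.*

*(b) If $g_i+r_i\le2$, then $g_i=0$ and $r_i=2$. Moreover, $F$ inserts $vx$ and deletes $zx$, where $z$ and $x$ are the center and the $i$-port of another block.*

**Proof.** In $H^-$, the node $v$ has an $i$-neighbor $x$. It lies in another block, with center $z$, and $F$ inserts $vx$.

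(a) If $r_i=1$, the component of $v$ among the $\{0,i\}$-edges of $H^-$ is the path $v,x,z$. The color $\chi_3(v)$ records that $v$ has exactly one $i$-neighbor, that this port is adjacent to exactly two centers, and that each of them has exactly one $i$-neighbor. So the corresponding component in $H^+$ also has three nodes. At most one flip in a perfect matching leaves only components with one, two or four nodes. Hence $g_i\ge2$.

(b) By (a), we have $r_i=2$ and $g_i=0$. So each $i$-port in $H^+$ is adjacent to exactly one center. The same must hold for $x$ in $H^-$, and thus $F$ deletes $zx$. □

In case (b), we say that $x$ is *stolen from* $z$. Then $z$ has no $i$-neighbor in $H^-$, while every center has one in $H^+$. By matching walks,
$$\text{no walk of length less than }L\text{ leads from }v\text{ to }z\text{ in }H^-.\tag{2}$$

### B. The Four Constructions

**Proof of Theorem 3.** By Lemma 3, it suffices to give a separating set in each case. Every block below has at most $4d^2+1$ nodes, at most $5d^2$ edges, and maximum degree at most $5d-1$. This gives the stated bounds. In the first three cases, $W$ is the whole home block, so $F=D^-$.

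**One round, $k<d$.** The block is a star. The degree of $v$ is at least $d$ in $H^+$ and at most $k$ in $H^-$.

**Three rounds on trees, $k<4d/3$.** The block is again a star. Lemma 4 gives $g_i+2r_i\ge4$ for every $i$. Summing gives $3k\ge|D^+|+2|F|\ge4d$, a contradiction.

**Three rounds, $k<3d/2$.** The block is a clique on the center and the ports. Every $r_i$ is positive and $|F|<2d$, so $r_j=1$ for some $j$. Let $x'$ be the $j$-port that $F$ joins to $v$. In $H^-$, it is the only $j$-neighbor of $v$, and the only $j$-port adjacent to two centers. So $u_j$ is adjacent to two centers in $H^+$.

Consider an index $i$ with $g_i+r_i\le2$. By Lemma 4, $i\ne j$, the sum equals two, and an $i$-port $x$ is stolen from a center $z$. The walk $v,u_i,u_j$ lies in $W$, and its match in $H^-$ must be $v,x,x'$.

If $x'$ were in the block of $z$, the walk $v,x',z$ would contradict (2). So the edge $xx'$ joins two blocks, and $F$ contains an $\{i,j\}$-pair.

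Each index thus accounts for at least three pairs, and no pair is counted for two indices. Hence $2k\ge|D^+|+|F|\ge3d$, a contradiction.

**Four rounds, $k=2d-1$.** The block is a clique on the center and the ports, with $2k+1$ pendants attached to each port. Let $W$ be the home block without $vu_2,\dots,vu_d$.

Call a port *heavy* if it is adjacent to more than $k$ pendants. This property is determined by its color $\chi_1$. In $H^+$ every port is heavy. In $H^-$ the heavy ports are exactly those outside the home block. Hence $D^-$ must delete $vu_2,\dots,vu_d$. So $H^-$ has no edge of the home block, as required above, and
$$|F|\le d.$$

*Choosing a pivot.* Since $vu_1\in W$, we have $r_1\ge1$. If $r_1=1$, set $j=1$. Otherwise $F$ has at most $d-2$ pairs besides its $\{0,1\}$-pairs. We can then choose $j\in\{2,\dots,d\}$ so that $F$ has no $\{0,j\}$-pair and no $\{1,j\}$-pair. In either case,
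$$\text{every }j\text{-port outside the home block is adjacent in }H^-\text{ to its own center.}\tag{3}$$

*Claim.* If $g_i+r_i\le2$, then $g_i+r_i=2$, $i\notin\{1,j\}$, and $F$ contains a $\{1,i\}$-pair or a $\{j,i\}$-pair.

The node $v$ has an $i$-neighbor in both graphs or in neither. We prove the claim in these two cases.

*Case 1: $v$ has an $i$-neighbor.* By Lemma 4, the sum equals two and an $i$-port $x$ is stolen from a center $z$. By (3), $i\ne j$.

Let $x'$ be the $j$-port in the block of $z$. The edges $vx$ and $x'z$ are in $H^-$. By (2), the walk $v,x,x',z$ is not. So $F$ deletes the $\{j,i\}$-pair $xx'$. If $i=1$, then $j\ge2$ and this pair contradicts the choice of $j$. Hence $i\ne1$.

*Case 2: $v$ has no $i$-neighbor.* Then $i\ge2$ and $D^+$ deletes $vu_i$. The walk $v,u_1,u_i$ lies in $W$. Let $v,x,y$ be its match in $H^-$. The port $y$ has the same color $\chi_2$ as $u_i$. It is therefore heavy and lies in another block, whose center we call $z$.

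Suppose that $r_i=0$. In $H^-$, the port $y$ is then adjacent to exactly one center, and that center has exactly one $i$-neighbor. The same holds for $u_i$ in $H^+$. So, besides deleting $vu_i$, the set $D^+$ joins $u_i$ to another center and separates that center from its own $i$-port. This gives $g_i\ge3$, contrary to our assumption.

Hence $g_i=r_i=1$. In $H^+$, the port $u_i$ is adjacent to no center, and
$$v\text{ is the only center of }H^+\text{ without an }i\text{-neighbor.}\tag{4}$$
So $y$ is adjacent to no center in $H^-$, and the single $\{0,i\}$-pair in $F$ is $zy$. Thus $z$ has no $i$-neighbor in $H^-$. By (3), $i\ne j$.

Suppose that $x$ lies in the block of $z$.

- If $j=1$, then by (3) the port $x$ is adjacent in $H^-$ to two centers without an $i$-neighbor, namely $v$ and $z$. The same holds for $u_1$ in $H^+$, which contradicts (4).
- If $j\ge2$, let $x'$ be the $j$-port of that block. By the choice of $j$, the walk $v,x,x',z$ lies in $H^-$. It ends at a center with a $j$-neighbor and no $i$-neighbor. By (4), its match ends at $v$. But $r_j=0$, so $v$ has no $j$-neighbor in either graph, a contradiction.

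So the edge $xy$ joins two blocks and is a $\{1,i\}$-pair in $F$. This proves the claim.

The extra pairs supplied by the claim are distinct for distinct $i$, and none is incident to a center. Therefore $|D^+|+|F|\ge3d$. But $|D^+|+|F|\le(2d-1)+d$, a contradiction. □

Theorems 1–3 together establish Table I.

## V. Witnesses with Real-Valued Features

Theorem 1 is empty when all feature vectors differ, and Remark (1) shows that some assumption on them is needed. We give two alternatives to exact repetition.

**Independent features.** The first allows arbitrary distributions in any dimension, and the model need not be continuous.

**Theorem 4.** *Let $G$ have maximum degree at most $\Delta$, and let its nodes be divided into $q$ classes. Draw the features independently, with a distribution that depends only on the class. Let $M$ be a measurable $L$-local model, with $L\ge2$, that is fixed before the draw. The expected number of $(k,s)$-explainable nodes $v$ with $2\deg v\le k$ is at most $Cs$, where $C$ depends only on $\Delta,q,c,L$.*

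**Proof.** By greedy coloring, split the nodes of degree at most $k/2$ into a bounded number of groups with two properties. The $L$-balls in a group are disjoint, and they are isomorphic when classes take the place of features.

Consider a group $v_1,\dots,v_t$ of degree $d$. Fix isomorphisms between its balls, and use them to index the neighbors of each root by $\{1,\dots,d\}$. For $P\subseteq\{1,\dots,d\}$, take the $L$-ball of $v_j$ in $G[v_j,P]$ and replace its root feature by $f(v_i)$. Let $\lambda_{ij}(P)$ be the label that $M$ gives to this ball. For fixed $i$ and $P$, conditionally on $f(v_i)$, the variables
$$\lambda_{i1}(P),\dots,\lambda_{it}(P)$$
are independent and identically distributed.

Suppose that $v_i$ has a $k$-RCW with at most $s$ edges, whose edges at $v_i$ are indexed by $P$. By (W2), $\lambda_{ii}(P)=M(v_i,G)$. For each clean ball in the group, Lemma 1 uses $(d-|P|)+d+|P|=2d$ flips. So (W3) gives $\lambda_{ij}(P)\ne\lambda_{ii}(P)$ whenever the ball of $v_j$ is clean. At most $2s+1$ balls in the group are not clean. Hence the value $\lambda_{ii}(P)$ occurs at most $2s+1$ times in the sequence.

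In any sequence of labels, at most $c(2s+1)$ positions hold a value this rare. By symmetry, position $i$ does so with probability at most $c(2s+1)/t$. Summing over $i$ and $P$ bounds the expected count in the group by $2^dc(2s+1)$. □

**APPNPs.** Say that a $k$-RCW has *margin* $\gamma$ if, after every $k$-disturbance of $G$, the entry of $Z(v)$ for $l$ exceeds all others by at least $\gamma$. This is a lower bound on the worst-case margin used in [1], [6].

**Theorem 5.** *Let $G$ have maximum degree at most $\Delta$, let $M$ be an APPNP with $\theta(x)\in[0,1]^c$ for all $x$, and let $\gamma>0$. At most $Cs$ nodes $v$ with $2\deg v\le k$ have a $k$-RCW with margin $\gamma$ and at most $s$ edges. Here $C$ depends only on $\Delta,c,\alpha,\gamma$.*

**Proof.** Choose $L\ge2$ with $\alpha^{L+1}\le\gamma/5$. Divide $[0,1]^c$ into $\lceil5/\gamma\rceil^c$ cells of side at most $\gamma/5$.

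The terms of (1) with $t\le L$ depend only on the $L$-ball, and the others have total weight $\alpha^{L+1}$. Suppose that two $L$-balls agree except for the logits of their roots, and that these lie in one cell. Then each output entry differs by at most $2\gamma/5$. So a label with margin $\gamma$ at one root is also the label of the other root.

Now follow the proof of Theorem 1, grouping the nodes to be counted by cell and by label. For each such node $x$, let $T_x$ be a smallest set for which $M(x,G)$ has margin at least $\gamma$ at $x$ in $G[x,T_x]$. Such a set exists, since $N(x)$ qualifies.

Let $v$ maximize $\deg v+|T_v|$ in its group. The margin of its witness gives $|P|\ge|T_v|$. If a node $z$ of the group had a clean $L$-ball, Lemma 1 with $T=T_z$ would use at most $2d$ flips. By the estimate above, it would restore the label of $v$, contrary to (W3). So each group has at most $\beta(2s+1)$ nodes, where $\beta$ bounds the size of an $L$-ball. □

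## VI. Conclusion

On bounded-degree graphs with boundedly many feature vectors, the degree of a test node limits the robustness of its small witnesses under insertions and deletions. For local models the exact threshold is $2d$. It falls to $\lceil3d/2\rceil$ for three rounds of message passing, to $\lceil4d/3\rceil$ away from short cycles, and to $d$ for at most two rounds. At or above the threshold, only $O(s)$ nodes have witnesses with at most $s$ edges.

The thresholds are exact for whole classes of models, and the networks that attain them are GINs built for the purpose. Our lower bounds apply to GCNs and, with a margin, to APPNPs. We have not determined whether these two architectures have smaller thresholds.
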